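\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assump}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Sn}{\mathbb S^n}
\newcommand{\A}{\mathcal A}
\newcommand{\F}{\mathcal F}
\newcommand{\DD}{\mathcal D}
\newcommand{\II}{\mathcal I}
\newcommand{\PP}{\mathcal P}
\newcommand{\NN}{\mathcal N}
\newcommand{\MM}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\nul}{null}
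\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\dist}{dist}

\title{The Number of Rank Decisions in Complete Facial Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimal face of a nonempty bounded spectrahedron can be read off, with one rank decision, from the limit of a maximum determinant path. We determine how many rank decisions are needed when that limit is not given. In our model the answer must be correct for all real data, and every stable step is free, including the exact solution of well-posed semidefinite programs of any size. For order $n$ and $m$ independent constraints, we prove that the least number of cases an algorithm must distinguish is $m\big(\binom{n+1}{2}-m\big)+O(n^{31/8})$. Thus, for large $n$ and the worst $m$, four rank decisions on $n\times n$ matrices are necessary. Four also suffice, although not by an efficient method. A lower bound of order $n^4$ holds already for singularity degree one, even if only a rough approximation of the limit point is wanted. For positive semidefinite completions of band matrices of order $n\ge17$ and half-bandwidth $\lfloor n/2\rfloor$, the number of rank decisions is exactly two.
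\end{abstract}

\tableofcontents

\section{Introduction}

Let $\Sn$ be the space of real symmetric matrices of order $n$. A linear map $\A:\Sn\to\R^m$ and a vector $b\in\R^m$ determine the \emph{spectrahedron}
\[
\F=\F(\A,b):=\{X\succeq0:\A(X)=b\}.
\]
When $\F$ has no positive definite element, a semidefinite program (SDP) over $\F$ can be regularized by passing to the smallest face of the semidefinite cone that contains $\F$. This is the \emph{facial reduction} of Borwein and Wolkowicz \cite{BW}; see the survey \cite{DW}.

The classical algorithm alternates between solving an auxiliary SDP and deciding the rank of its solution. Rank is discontinuous, so these decisions are the delicate part of the computation; see \cite{CSW}. There are at least as many of them as the \emph{singularity degree} of Sturm \cite{Sturm}, which can be $n-1$. That number has been studied closely, e.g., in \cite{Hu,Pataki,SWW2}, but it bounds only algorithms that proceed through exposing vectors.

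Sremac, Woerdeman and Wolkowicz \cite{SWW} avoid exposing vectors. For bounded $\F$ they construct a path of determinant maximizers $X(\alpha)$ whose limit $\bar X$, as $\alpha\searrow0$, is in the relative interior of $\F$. One rank decision, applied to $\bar X$, then gives the minimal face. Their computations stop at a positive $\alpha$ and leave some eigenvalues that are hard to classify, and they ask for a way to treat these. One might hope to replace the limit by a stable computation and keep the single rank decision. This leads to the following problem.

\begin{problem}\label{prob:main}
If all stable computations are free, how many rank decisions are needed to find the minimal face of a spectrahedron, or a point in its relative interior?
\end{problem}

A step is called stable here if its set of possible results is compact and depends upper semicontinuously on its input. The answer is required to be correct for all real data satisfying the assumptions of \cite{SWW}. A \emph{case} is a sequence of outcomes of the rank decisions. Thus $k$ decisions on matrices of order $n$ give at most $(n+1)^k$ cases.

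We solve Problem~\ref{prob:main} for large $n$. With $t(n):=n(n+1)/2$, Theorem~\ref{thm:main} shows that the least number of cases is
\[
m\big(t(n)-m\big)+O(n^{31/8}).
\]
The lower bound uses only spectrahedra of singularity degree at most two. For the worst $m$ the number is $(1+o(1))n^4/16$, although the rank being sought has just $n$ possible values. Hence four rank decisions of order $n$ are necessary and sufficient. The sufficiency is an existence statement and does not give an efficient algorithm.

The obstruction is not a large singularity degree. Theorem~\ref{thm:sd1} gives a lower bound of order $n^4$ for singularity degree one, where the classical algorithm needs one exposing vector and the path converges to the analytic center. On these spectrahedra $\bar X$ has nuclear norm one, and the bound applies even to approximating $\bar X$ within any fixed error less than one. Thus the limit in \cite{SWW} cannot be replaced, even roughly, by stable steps and three rank decisions of order $n$.

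Counting the branchings of an algorithm over the reals goes back to Smale \cite{Smale}. Hertling \cite{Hertling}, following \cite{HW}, allowed arbitrary continuous operations and identified the least number of cases with a \emph{level of discontinuity}; see \cite{NP} for related models. The closest results that we know are those of Ziegler \cite{Ziegler}, who shows that a linear number of cases is needed for matrix rank, for singular linear systems and for diagonalization. The bound for matrix rank carries over to facial reduction on taking $\A$ to be the identity, and we know of no earlier superlinear bound. The two general tools in Section~\ref{sec:cases} are adapted from \cite{Hertling,Ziegler}. The new ingredient is a family of spectrahedra in which almost every one of about $n^4/16$ coefficients, in its turn, lowers the maximum rank. Its construction uses an idea from circuit synthesis \cite{Lupanov}: a table is read by selecting a row and a column.

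Section~\ref{sec:prelim} recalls the parametric path and defines the model. Section~\ref{sec:cases} gives a criterion for lower bounds and proves the upper bound. The building blocks are constructed in Section~\ref{sec:blocks} and used in Section~\ref{sec:lower}. In Section~\ref{sec:band} we show that one rank decision fails already for completions of band matrices.

\section{Notation and Background}\label{sec:prelim}

We use the trace inner product on $\Sn$, and abbreviate positive semidefinite and positive definite to PSD and PD. The unit vectors are $e_1,\dots,e_n$, and $\R^\Delta$ is the span of those with index in $\Delta$. Constants in $O(\cdot)$ are absolute.

\subsection{Facial Reduction and the Parametric Path}

We write $\DD(n,m)$ for the set of data $(\A,b)$, with the Euclidean topology, that satisfy the standing hypothesis of \cite{SWW}.

\begin{assump}
The map $\A:\Sn\to\R^m$ is onto, and $\F$ is nonempty, bounded and has no PD element.
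\end{assump}

Let $r=r(\A,b)$ be the maximum rank on $\F$. All matrices in $\relint(\F)$ have rank $r$ and a common range, which determines the minimal face. By the \emph{three reduction tasks} we mean finding $r$, finding the orthogonal projector onto this range, and finding a point of $\relint(\F)$.

A \emph{facial reduction step} starts from a subspace $U\subseteq\R^n$ containing the range of every feasible matrix. It takes $W=\A^*(y)$, with $b^Ty=0$, whose quadratic form on $U$ is PSD and nonzero, and replaces $U$ by the null space of that form. The \emph{singularity degree}, $\sd(\F)$, is the least number of steps leading from $\R^n$ to the common range above.

The \emph{parametric path} is
\[
X(\alpha):=\arg\max\{\det X: X\succeq0,\ \A(X)=b+\alpha\A(I)\},\qquad\alpha>0.
\]
The \emph{analytic center} is the point of $\relint(\F)$ that maximizes the product of the $r$ positive eigenvalues.

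\begin{theorem}[{\cite[Theorems 3.10, 3.12, 3.15]{SWW}}]\label{thm:sww}
For $(\A,b)\in\DD(n,m)$, the limit $\bar X:=\lim_{\alpha\searrow0}X(\alpha)$ exists and lies in $\relint(\F)$. It is the analytic center if no matrix in $\nul(\A)$ induces a nonzero PSD form on $\nul(\bar X)$.
\end{theorem}

The last condition holds when $\sd(\F)=1$, since $\nul(\A)$ is then orthogonal to a PSD matrix with range $\nul(\bar X)$.

\subsection{Stable Steps and Rank Decisions}

\begin{definition}[stable step]
Let $S$ be a subset of a Euclidean space. A \emph{stable step} on $S$ assigns to each $s\in S$ a nonempty subset $\Phi(s)$ of a fixed Euclidean space, with the following property. If $s_j\to s$ in $S$ and $w_j\in\Phi(s_j)$, then a subsequence of $(w_j)$ converges to a point of $\Phi(s)$.
\end{definition}

Every continuous map is a stable step, for instance $(\A,b,\alpha)\mapsto X(\alpha)$ with $\alpha>0$. So is returning any point within a prescribed distance of the value of such a map. Other examples are returning a spectral decomposition, and returning an optimal solution of an SDP with independent constraints and with primal and dual Slater points. Finitely many stable steps in succession form a stable step.

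\begin{definition}[scheme]
A \emph{scheme} on a set of inputs $D$ is a finite rooted tree. A run begins at the root, with the input as its state. Each node has a step $\Phi$, stable on the set of states that can arrive there. A run arriving in state $s$ appends an arbitrary $w\in\Phi(s)$ to its state. At a leaf, $w$ is the output. At any other node, a designated part of $w$ is a square matrix $M$, and the run moves to the child labelled $\rank(M)$. This is a \emph{rank decision}, whose \emph{order} is that of $M$.

The \emph{cases} are the leaves reached by some run. The scheme \emph{solves} a task if every run, on every input in $D$, gives an acceptable output.
\end{definition}

A step has to be stable only on the states that reach it. For example, once $\rank(M)$ has been decided, the projector onto $\range(M)$ is free. Numerical rank is also covered: the number of singular values $\sigma_i$ exceeding a tolerance $\tau$ is the rank of $\Diag(\max\{\sigma_i-\tau,0\})$. Likewise, a sign test is a rank decision of order one.

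\section{Counting Cases}\label{sec:cases}

\subsection{Chains of Perturbations}

A small perturbation cannot lower the rank of a matrix. It can move the maximum rank of a spectrahedron in either direction.

\begin{example}\label{ex:small}
Consider the PSD completions of
\[
\begin{bmatrix}1+\delta&\eps&?\\ \eps&\eps^2&\eps\\ ?&\eps&1\end{bmatrix}.
\]
The choice $\eps=1$, $\delta=0$ is \cite[Example 3.6]{SWW}. We have $r=2$ for $\eps=\delta=0$, then $r=1$ for $\eps>0=\delta$, and $r=2$ again for $\eps,\delta>0$. The next lemma shows that three cases are needed to tell these two values apart.
\end{example}

\begin{definition}[chain]
A \emph{chain} in $D$ is a list of nonempty sets $C_0,\dots,C_K\subseteq D$ with $C_{i-1}\subseteq\cl(C_i)$ for each $i$. The link from $C_{i-1}$ to $C_i$ is a \emph{jump} for a task if, whenever $d_j\in C_i$ and $d_j\to d\in C_{i-1}$, no sequence of acceptable outputs for the $d_j$ converges to an acceptable output for $d$. The link is a \emph{drop} if $r$ is constant on each of the two sets and smaller on $C_i$.
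\end{definition}

A drop is a jump for all three reduction tasks, since a matrix is never a limit of matrices of smaller rank.

\begin{lemma}\label{lem:chain}
If $D$ contains a chain with $J$ jumps for a task, then every scheme solving that task on $D$ has at least $J+1$ cases.
\end{lemma}

\begin{proof}
Order the leaves lexicographically by the sequences of ranks leading to them. Let $\phi(d)$ be the first leaf reached by some run on $d$.

Take $d\in C_{i-1}$ and $d_j\in C_i$ with $d_j\to d$. Passing to a subsequence, we may assume that $\phi(d_j)$ is a fixed leaf $\ell$. For each $j$ fix a run on $d_j$ ending at $\ell$. We build a run on $d$. Suppose it has reached a node on the path to $\ell$, in a state $s$ that is the limit of the states of the fixed runs. By stability, along a further subsequence their results converge to some $w\in\Phi(s)$, and we choose this $w$.

Rank is lower semicontinuous. So either the run on $d$ moves to a child with a smaller label, and then ends at a leaf before $\ell$, or it stays on the path and we continue. If it reaches $\ell$, its output is a limit of outputs for the $d_j$, which is impossible at a jump. Hence $\phi(d)\le\phi(d_j)$, strictly so at a jump. Starting in $C_0$ and applying this to each link in turn, we obtain $J+1$ distinct cases.
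\end{proof}

\subsection{An Upper Bound from the Parametric Path}

Let $\pi(\A,b)$ consist of the orthogonal projector onto $\nul(\A)$ and the least norm solution of $\A(X)=b$. This map is continuous and semialgebraic on $\DD(n,m)$, and it records exactly the affine subspace $\{X:\A(X)=b\}$. Therefore
\begin{equation}\label{eq:dim}
\dim\pi\big(\DD(n,m)\big)\le m\big(t(n)-m+1\big).
\end{equation}

\begin{prop}\label{prop:upper}
Let $D\subseteq\DD(n,m)$ be nonempty and semialgebraic, let $q:=\dim\pi(D)$, and suppose $(\rho+1)^k\ge q+1$. Then some scheme on $D$ returns $\bar X$, its rank and the projector onto its range, with at most $q+1$ cases and at most $k$ rank decisions of order $\rho$ in each run.
\end{prop}

\begin{proof}
The path depends only on the affine subspace. By Theorem~\ref{thm:sww}, the desired output is therefore $f\circ\pi$ for a map $f$ on $\Omega_0:=\pi(D)$. The Tarski--Seidenberg theorem shows that $f$ is semialgebraic. Let $\Omega_{i+1}$ be the closure in $\Omega_i$ of the set of discontinuities of $f|_{\Omega_i}$.

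We use three standard facts \cite[Chapters 3 and 4]{vdD}. A semialgebraic map is continuous on each piece of some finite semialgebraic partition of its domain. For a nonempty semialgebraic set $C$, we have $\dim(\cl(C)\setminus C)<\dim C$. Closure preserves dimension. Each discontinuity of $f|_{\Omega_i}$ lies in $\cl(C)\setminus C$ for one of the pieces $C$. So the dimensions of the $\Omega_i$ decrease strictly, and $\Omega_{q+1}=\emptyset$.

For $d\in D$ let $\iota(d)\in\{0,\dots,q\}$ be the largest $i$ with $\pi(d)\in\Omega_i$. The output is continuous on each level set of $\iota$. As $\Omega_i$ is closed in $\Omega_0$, the continuous function
\[
\delta_i(d):=\min\{1,\dist(\pi(d),\Omega_i)\}
\]
is positive exactly when $i>\iota(d)$. Thus the rank of $\Diag(\delta_{i_1},\dots,\delta_{i_\rho})$ locates $\iota(d)$ in one of $\rho+1$ prescribed intervals, and $k$ such decisions determine it.
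\end{proof}

This proof uses nothing about the path except that its limit is a semialgebraic function of the affine subspace. We shall see that the resulting bound is nevertheless asymptotically sharp.

\section{Generating Instances with Long Chains}\label{sec:blocks}

A \emph{system} consists of \emph{blocks}, which are principal submatrices of a variable $X$ on disjoint index sets, and homogeneous linear equations in their entries. A \emph{solution} gives PSD values to the blocks and satisfies the equations. We identify a block with its index set, and call blocks of order one \emph{scalars}. A system has \emph{size} at most $\sigma$ if the orders of its blocks sum to at most $\sigma$ and it has at most $\sigma^2$ equations. Size is subadditive.

An index set $\Delta$ is \emph{exposed} if some linear combination of the equations reads $\langle W,X\rangle=0$, with $W\succeq0$ and $\range(W)=\R^\Delta$. The empty set is exposed. An equation \emph{follows modulo $\Delta$} if it is a linear combination of the equations of the system and the equations $X_{ij}=0$, $i,j\in\Delta$.

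\begin{lemma}\label{lem:expose}
If $\Delta$ is exposed and $\sum_{i\in\Delta'}X_{ii}=0$ follows modulo $\Delta$, then $\Delta\cup\Delta'$ is exposed.
\end{lemma}

\begin{proof}
Some combination of the equations has coefficient matrix $\sum_{i\in\Delta'}e_ie_i^T+H$, with $H$ supported on $\Delta\times\Delta$. Add a large multiple of the combination exposing $\Delta$.
\end{proof}

\subsection{Reading a Table}

A \emph{gate} of length $\nu$, \emph{controlled} by a scalar $s$, is a new block $B$ of order $\lceil\sqrt{2\nu}\rceil+1$ together with the equation $\trace(B)=s$. We choose $\nu$ entries above its diagonal and call them the \emph{vector} of the gate. If $s=0$, the gate vanishes. If $s>0$, its vector can take any sufficiently small value with $B\succ0$.

Suppose a system contains scalars $s_{i,\beta}$, for $1\le i\le h$ and $\beta\in\{0,1\}$, which we call \emph{signals}. Relative to an \emph{address} $a\in\{0,1\}^h$, a gate controlled by $s_{i,\beta}$ is \emph{open} if $\beta=a_i$ and \emph{closed} otherwise. The next lemma imposes equations that depend on the address. Its cost is essentially the fourth root of the number of coefficients stored.

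\begin{lemma}[look-up]\label{lem:table}
Let $\xi$ and $\eta$ be vectors of $\nu$ and $\mu$ linear forms in the entries of the system, and let $T_a\in\R^{\mu\times\nu}$ for $a\in\{0,1\}^h$. One can add gates controlled by the signals, and further equations, of total size
\[
O\big((\mu\nu2^h)^{1/4}+\sqrt{\mu+\nu}\,\big),
\]
so that the following hold for every address $a$.
\begin{enumerate}
\item[(i)] The equations $\eta=T_a\xi$ follow modulo the union of the closed gates.
\item[(ii)] Fix values of the signals with $s_{i,a_i}>0=s_{i,1-a_i}$. If $\xi$ is sufficiently small and $\eta=T_a\xi$, then the added equations can be satisfied with the open gates PD and the closed gates zero.
\end{enumerate}
The entries of the $T_a$ affect only the coefficients of the added equations, and they do so affinely.
\end{lemma}

\begin{proof}
We use induction on $h$. For $h=0$, add the equations $\eta=T\xi$. For $h\ge1$, write $a=(a',\beta)$. Add two gates of length $\min\{\mu,\nu\}$, controlled by $s_{h,0}$ and $s_{h,1}$, with vectors $y^0$ and $y^1$. The closed one has vector $y^{1-\beta}$.

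If $\nu\le\mu$, add the equations $y^0+y^1=\xi$, and apply the induction hypothesis to
\[
\eta=\begin{bmatrix}T_{(a',0)}&T_{(a',1)}\end{bmatrix}\begin{pmatrix}y^0\\y^1\end{pmatrix}.
\]
Modulo the closed gates we get $y^{1-\beta}=0$ and $y^\beta=\xi$, hence (i). These same values give (ii).

If $\nu>\mu$, apply the induction hypothesis to
\[
\begin{pmatrix}\eta+y^1\\ \eta+y^0\end{pmatrix}=\begin{bmatrix}T_{(a',0)}\\T_{(a',1)}\end{bmatrix}\xi.
\]
The block row containing $y^{1-\beta}$ gives (i). For (ii), take $y^{1-\beta}=0$ and $y^\beta=(T_{(a',1-\beta)}-T_a)\xi$.

Each round doubles the smaller of the two dimensions and adds size $O(\sqrt{\min\{\mu,\nu\}})$. Let $\mu^*,\nu^*$ be the final dimensions, so that $\mu^*\nu^*=\mu\nu2^h$. Summing two geometric series, and including the last $\mu^*$ equations, gives total size $O(\sqrt{\mu^*}+\sqrt{\nu^*})$. A dimension that was ever doubled ends at most twice as large as the other. Hence
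\[
\max\{\mu^*,\nu^*\}\le\max\big\{\mu,\nu,\sqrt{2\mu\nu2^h}\big\},
\]
which gives the bound.
\end{proof}

\subsection{A Counter}

We say that $\eps\in\R^{2^h-1}$ is at \emph{stage} $j$, where $0\le j<2^h$, if its first $j$ entries are positive and the rest are zero. The following system displays the stage in binary, by carrying out a binary search on $\eps$.

\begin{lemma}[counter]\label{lem:counter}
For $h\ge1$ there is a system of size $O(2^{h/4})$, containing $2h$ signals and with coefficients affine in $\eps$, that has the following property. Let $0\le j<2^h$ have binary digits $a_1,\dots,a_h$, the most significant first. There is a union of blocks $\Delta_j$, containing each $s_{i,1-a_i}$ and no $s_{i,a_i}$, such that for every $\eps$ at stage $j$:
\begin{enumerate}
\item[(i)] $\Delta_j$ is exposed;
\item[(ii)] in some solution, all blocks outside $\Delta_j$ are PD.
\end{enumerate}
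\end{lemma}

\begin{proof}
For $a'\in\{0,1\}^{i-1}$, let $\kappa(a')$ be the integer with the $h$ binary digits $(a',1,0,\dots,0)$. The system has levels $i=1,\dots,h$. Level $i$ consists of new scalars $s_{i,0},s_{i,1},g_i$ and a look-up, addressed by the signals of the earlier levels, for
\begin{equation}\label{eq:level}
\begin{pmatrix}0\\s_{i,1}\end{pmatrix}=\eps_{\kappa(a')}\begin{pmatrix}s_{i,0}\\g_i\end{pmatrix}.
\end{equation}
This level has size $O(2^{i/4})$, so the total size is $O(2^{h/4})$.

Let $\eps$ be at stage $j$, and suppose the exposed set and the solution have been constructed for the levels before $i$. Put $a':=(a_1,\dots,a_{i-1})$. The closed gates of level $i$ are controlled by signals in the exposed set, so Lemma~\ref{lem:expose} lets us adjoin them to it. Then \eqref{eq:level} follows modulo that set. Now
\[
\eps_{\kappa(a')}>0\iff\kappa(a')\le j\iff a_i=1.
\]
For either value of $a_i$, the equation $s_{i,1-a_i}=0$ therefore follows, and we adjoin this scalar too.

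To extend the solution, put $g_i=\tau$. Put $(s_{i,0},s_{i,1})=(\tau,0)$ if $a_i=0$, and $(s_{i,0},s_{i,1})=(0,\eps_{\kappa(a')}\tau)$ if $a_i=1$. For small $\tau>0$, Lemma~\ref{lem:table}(ii) supplies the gates.
\end{proof}

\subsection{From Systems to Spectrahedra}\label{sec:normalize}

To \emph{normalize} a system, introduce one more block $R$, and add to each equation its own entry from above the diagonal of $R$. We may skip an equation that already contains, with coefficient one, an off-diagonal entry occurring in no other equation. Then append
\[
\trace(R)=0,\qquad\trace(X)=1.
\]
Entries of $X$ outside the blocks occur in no equation.

The resulting equations are linearly independent, because the last two are independent and each of the others has an entry of its own. The spectrahedron consists of the PSD matrices of trace one in which $R=0$ and the other blocks solve the system. If the system has a nonzero solution, the data therefore lie in $\DD(n,m)$, where $n$ is the total order and $m$ the total number of equations.

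If $\Delta$ was exposed, then $\Delta\cup R$ is exposed by the new homogeneous equations: use the same combination plus a large multiple of $\trace(R)=0$. Thus one facial reduction step removes all the indices in $\Delta\cup R$.

\section{Lower Bounds}\label{sec:lower}

\subsection{Singularity Degree One}

Without looking at the data, one can estimate $r$ within $n/2$. If $\trace(\bar X)=1$, one can also estimate $\bar X$ within $1$ in the nuclear norm, by returning zero. Improving either error by a constant factor takes on the order of $n^4$ cases.

\begin{theorem}\label{thm:sd1}
For each $\theta\in(0,1)$ there is $\gamma>0$ with the following property. For all large $n$ there are $m$ and a set $D\subseteq\DD(n,m)$, whose spectrahedra have singularity degree one and consist of matrices of trace one, on which each of the following requires at least $\gamma n^4$ cases:
\begin{enumerate}
\item[(a)] any of the three reduction tasks;
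\item[(b)] finding a number within $(1-\theta)n/2$ of $r$;
\item[(c)] finding a matrix within $1-\theta$ of $\bar X$ in the nuclear norm.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $f:=\lfloor\theta n/8\rfloor$. To the counter add a block $P$ of order $f$, occurring in no equation, and a block $Y$ with the equation $\trace(Y)=s_{h,0}$. Normalize. The counter and $R$ need total order $\omega=O(2^{h/4})$. We can therefore choose $h$ so that
\[
\omega\le\theta f/4,\qquad 2^{h-1}\ge\gamma n^4,
\]
with $\gamma>0$ depending only on $\theta$. Give $Y$ the order $n-f-\omega$.

Let $C_j$ be the set of data with $\eps$ at stage $j$. Letting $\eps_j\searrow0$ shows that these sets form a chain, and we take $D$ to be their union.

For even $j$, the set $\Delta_j\cup R$ is exposed. For odd $j$ we have $s_{h,0}\in\Delta_j$, so $\Delta_j\cup Y\cup R$ is exposed. In both situations Lemma~\ref{lem:counter}(ii), with $P$ and $Y$ multiples of the identity, gives after scaling a feasible matrix that is PD on the remaining indices. Hence $\sd(\F)=1$, the rank $r$ is constant on $C_j$, and
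\begin{equation}\label{eq:ranks}
r\ge n-\omega\quad(j\text{ even}),\qquad f<r\le f+\omega\quad(j\text{ odd}).
\end{equation}
By Lemma~\ref{lem:chain}, it suffices to show that the $2^{h-1}$ links from an even stage to an odd stage are jumps.

At such a link $r$ falls by at least $n-f-2\omega\ge(1-\theta/4)n$. This proves (a). Acceptable outputs for (b) on the two sides differ by at least $3\theta n/4$, which proves (b).

For (c), recall that $\bar X$ is the analytic center, since $\sd(\F)=1$. Let $\tau\in(0,1)$ be the trace of its block $P$, which we place first. For $\tau'\in(0,1)$, congruence by
\[
\Diag\Big(\sqrt{\tau'/\tau}\;I_f,\ \sqrt{(1-\tau')/(1-\tau)}\;I_{n-f}\Big)
\]
takes $\bar X$ to a feasible matrix with the same range. It multiplies the product of the positive eigenvalues by $(\tau'/\tau)^f\big((1-\tau')/(1-\tau)\big)^{r-f}$. This factor must be largest at $\tau'=\tau$, so $\tau=f/r$.

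With $H:=\Diag(I_f,-I_{n-f})$ we get $\langle H,\bar X\rangle=2f/r-1$. By \eqref{eq:ranks}, this is at least $1-\theta/2$ at odd stages and at most $-1+\theta/2$ at even stages. Since $H$ has operator norm one, an acceptable output $X$ has $\langle H,X\rangle\ge\theta/2$ at odd stages and $\langle H,X\rangle\le-\theta/2$ at even stages. This proves (c).
\end{proof}

\begin{remark}[the unbounded case]
Replace $\trace(X)=1$ by $s_{h,0}=1$ in this construction. The spectrahedron is then nonempty exactly at the even stages. Thus, without boundedness, merely deciding whether $\F$ is empty requires at least a constant times $n^4$ cases.
\end{remark}

\subsection{The Sharp Bound}

The counter uses only a small fixed fraction of the available coefficients. To use nearly all of them, we let one block occupy almost all of $X$. A counter of size $o(n)$ will select about $\sqrt n$ coefficients at a time, and each selected coefficient will produce a drop.

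\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. For $n\ge2$ and $1\le m\le t(n)$, the least number $L$ of cases in a scheme solving any one of the three reduction tasks on $\DD(n,m)$ satisfies
\[
m\big(t(n)-m\big)-Cn^{31/8}\ \le\ L\ \le\ m\big(t(n)-m+1\big)+1.
\]
The lower bound holds even when the inputs are restricted to singularity degree at most two.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper} with \eqref{eq:dim}. For the lower bound we construct a chain with the required number of drops.

\medskip\noindent\emph{The system.}
Let $k:=\lfloor\sqrt n\rfloor$. Integers $2\le p<N\le n$ will be chosen at the end. Split the pairs $(i,i')$ with $1\le i<i'\le N$ into
\[
\PP:=\{(i,i'):i'\le p\},\qquad\II:=\{(i,i'):i'>p\}.
\]
From $\II$ choose $\lfloor|\II|/k\rfloor$ disjoint \emph{groups} $G=\{G_1,\dots,G_k\}$ of $k$ pairs each. Let $V(G)$ be the set of indices occurring in the pairs of $G$, so that $|V(G)|\le2k$.

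Fix a map from $\{0,1\}^{h_1}$ onto the set of groups and a map from $\{0,1\}^{h_2}$ onto $\PP$, with $h_1,h_2\ge1$ as small as possible. Then $2^{h_1}=O(n^{3/2})$ and $2^{h_2}=O(n^2)$. Take a counter with $h=h_1+h_2$. At each stage, its first $h_1$ digits \emph{select} a group $G$, and its last $h_2$ digits select a pair $o=(c,c')\in\PP$.

Add a block $Y$ of order $N$, scalars $u_1,\dots,u_k$, and a block $Z$ of order $O(\sqrt n)$ with $p$ chosen entries $z_1,\dots,z_p$ above its diagonal. Let $x\in\R^{\II}$ list the entries of $Y$ in the positions $\II$. Let $\Lambda$ be a Vandermonde matrix with distinct nodes, with $2kn$ rows and with columns indexed by $\II$. Any set of at most $2kn$ of its columns is independent. Write $\Lambda_G$ for the submatrix with columns $G_1,\dots,G_k$.

Add three look-ups, the first and third addressed by $G$ and the second by $o$, for
\begin{gather}
\sum_{i>p,\ i\notin V(G)}Y_{ii}=0,\label{eq:one}\\
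Y_{cc}=0,\qquad z_c+z_{c'}=0,\label{eq:two}\\
\Lambda x=\Lambda_Gu.\label{eq:three}
\end{gather}
Finally, let $E\in\R^{\PP\times\II}$ be a matrix of nonnegative parameters, and add the ordinary equations
\begin{equation}\label{eq:four}
Y_{ii'}=(Ex)_{(i,i')}+z_i+z_{i'},\qquad(i,i')\in\PP.
\end{equation}
Normalize, skipping the equations \eqref{eq:four}, each of which has its own entry $Y_{ii'}$. The resulting data are affine in $(\eps,E)$.

The counter has size $O(n^{7/8})$. In the three look-ups, $(\mu,\nu)$ is at most $(1,n)$, $(2,2n)$ and $(2kn,k)$. They store $O(n^{5/2})$, $O(n^3)$ and $O(n^{7/2})$ coefficients, respectively. So, before normalization, everything except $Y$ and \eqref{eq:four} has size at most
\[
\sigma:=\lceil C_1n^{7/8}\rceil,
\]
where $C_1\ge1$ is absolute and in particular independent of $p$ and $N$.

\medskip\noindent\emph{The minimal face.}
Let $\eps$ be at stage $j$, selecting $G$ and $o=(c,c')$. Define a set of indices of $Y$, and a set of indices of $u$, by
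\[
\Gamma:=\{c\}\cup\{i:p<i\le N,\ i\notin V(G)\},\qquad
Q:=\{l:E_{o,G_l}>0\text{ or }c\text{ occurs in }G_l\}.
\]
Let $\Delta$ be the union of $\Delta_j$, the closed gates of the three look-ups, $\Gamma$ and $R$. It depends only on $j$. By Lemmas~\ref{lem:expose} and~\ref{lem:table}(i), applied with \eqref{eq:one} and \eqref{eq:two}, the set $\Delta$ is exposed. This is the first facial reduction step.

Consider any symmetric matrix that satisfies the homogeneous equations and whose rows in $\Delta$ vanish. It satisfies \eqref{eq:one}--\eqref{eq:four}. Its vector $x$ is supported on the pairs whose larger index is in $V(G)$. There are at most $2kn$ such pairs, and they include $G$. Thus \eqref{eq:three} gives
\begin{equation}\label{eq:x}
x_{G_l}=u_l\quad(1\le l\le k),\qquad x=0\text{ outside }G.
\end{equation}
Row $c$ of $Y$ vanishes, so $u_l=0$ whenever $c$ occurs in $G_l$. For the same reason, \eqref{eq:two} and the equation \eqref{eq:four} for the pair $o$ give $\sum_lE_{o,G_l}u_l=0$. Adding these conclusions, we obtain
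\[
\sum_{l\in Q}\lambda_lu_l=0,\qquad\text{with all }\lambda_l>0.
\]
No semidefiniteness was used. Hence, on the matrices whose rows in $\Delta$ vanish, this equation is a linear combination of the homogeneous equations. If $Q\ne\emptyset$, it provides a second facial reduction step, which removes the $u_l$ with $l\in Q$.

We now exhibit a feasible matrix that is PD on all remaining indices. Set $u_l=0$ for $l\in Q$ and $u_l=1$ otherwise, and define $x$ by \eqref{eq:x}. Then $(Ex)_o=0$, and $x$ vanishes on every pair meeting $\Gamma$. Put $z_c=0$. For $i\le p$ with $i\ne c$, let $-z_i$ be the entry of $Ex$ at the pair formed by $c$ and $i$. In particular $z_{c'}=0$. Define the entries of $Y$ in $\PP$ by \eqref{eq:four}. All off-diagonal entries of $Y$ in the rows $\Gamma$ are now zero.

Choose the diagonal of $Y$ to be zero on $\Gamma$ and large elsewhere, and choose the diagonal of $Z$ large. Then \eqref{eq:one}--\eqref{eq:four} hold. Fix the solution of the counter from Lemma~\ref{lem:counter}(ii). Multiply $(Y,u,Z)$ by a small positive number, and fill in the gates by Lemma~\ref{lem:table}(ii). The resulting block diagonal matrix, with $R=0$ and scaled to trace one, is as required. We have proved that
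\begin{equation}\label{eq:r}
\sd(\F)\le2,\qquad r=n-|\Delta|-|Q|.
\end{equation}

\medskip\noindent\emph{The chain.}
We make a list of parameters by going through the stages $j=0,1,\dots,2^h-1$. If stage $j$ is the first to select its combination $(G,o)$, and if $c\notin V(G)$, append $E_{o,G_1},\dots,E_{o,G_k}$ to the list. Then, unless $j$ is the last stage, append $\eps_{j+1}$. No parameter is listed twice, since the groups are disjoint.

Let $C_i$ consist of the data for which the first $i$ listed parameters are positive and all other parameters are zero. These sets form a chain. At a link corresponding to an entry of $E$, the stage is unchanged and $Q$ gains one element. By \eqref{eq:r}, that link is a drop. For each $G$, at most $2kn$ pairs $o$ have $c\in V(G)$. So the number of drops is at least
\begin{equation}\label{eq:drops}
(|\II|-k)(|\PP|-2kn).
\end{equation}

\medskip\noindent\emph{The choice of $p$ and $N$.}
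We may assume that $\min\{m,t(n)-m\}\ge10n\sigma$, since otherwise the lower bound is trivial for large $C$. This implies $\sigma\le n/20$. Note also that $k\le\sigma$ and $n\le\sigma^2$. Put $N:=n-4\sigma$, and let $p$ be the largest integer with $\binom p2\le m-2-\sigma^2$. Since $\binom N2\ge t(n)-5n\sigma>m$, we have $p<N$ and
\[
|\II|\ge t(n)-m-5n\sigma,\qquad m-2-2\sigma^2\le|\PP|\le m-2-\sigma^2.
\]
Before normalizing, append equations $0=0$ until there are exactly $m-2$ equations. At most $2\sigma^2$ of these lie outside \eqref{eq:four}. Let $R$ take all of the $n$ indices that remain unused. Its order is at least $3\sigma$, so it has enough entries. The data now lie in $\DD(n,m)$, and \eqref{eq:drops} is at least
\[
\big(t(n)-m-6n\sigma\big)(m-3n\sigma)\ \ge\ m\big(t(n)-m\big)-6n\sigma\,t(n).
\]
The last term is $O(n^{31/8})$, and Lemma~\ref{lem:chain} completes the proof.
\end{proof}

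We can now answer Problem~\ref{prob:main}.

\begin{corollary}\label{cor:four}
Consider any of the three reduction tasks on $\DD(n,m)$.
\begin{enumerate}
\item[(i)] Four rank decisions of order $n$ suffice for all $n$ and $m$.
\item[(ii)] For large $n$, three such decisions do not suffice when $m=\lfloor t(n)/2\rfloor$. For a suitable $m$, they do not suffice even on the inputs of singularity degree one.
\item[(iii)] The least $\rho$ such that one rank decision of order $\rho$ suffices for every $m$ is $(1+o(1))n^4/16$.
\end{enumerate}
\end{corollary}

\begin{proof}
We have $m(t(n)-m+1)\le(t(n)+1)^2/4<(n+1)^4$. So Proposition~\ref{prop:upper} gives (i) and the upper bound in (iii). Three decisions of order $n$ give at most $(n+1)^3$ cases, and one decision of order $\rho$ gives at most $\rho+1$. The remaining claims follow from Theorems~\ref{thm:sd1} and~\ref{thm:main}.
\end{proof}

The same chain limits algorithms that work in increasing precision, whatever operations they use.

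\begin{corollary}
Suppose a deterministic procedure reads approximations $d_1,d_2,\dots$ of an input $d\in\DD(n,m)$, with $\|d_i-d\|<2^{-i}$, and guesses $r(d)$ after each one. Suppose its guesses are eventually correct for every $d$ and every such sequence. Then on some input and sequence it changes its guess at least $m(t(n)-m)-Cn^{31/8}$ times.
\end{corollary}

\begin{proof}
If the bound is positive, use the chain from Theorem~\ref{thm:main}. Feed the procedure copies of a point of $C_0$ until it guesses that point's rank. The finitely many approximations read so far are also valid for a sufficiently close point of $C_1$. Continue with that point, and so on. Each drop forces a change of guess.
\end{proof}

\section{An Application to PSD Completions of Band Matrices}\label{sec:band}

The constraints used so far were designed for the purpose. We now fix $\A$ to be a coordinate projection onto a band and vary only $b$. Band patterns are chordal, so these problems have singularity degree at most one \cite{DPW}. We need the following special case of the chordal completion theorem.

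\begin{theorem}[\cite{GJSW}]\label{thm:gjsw}
A partial symmetric matrix specified on a band about the diagonal has a PSD completion if all its fully specified principal submatrices are PSD.
\end{theorem}

Let $n\ge3$ and $w:=\lfloor n/2\rfloor$. Write $[X]$ for the part of $X$ in the positions $|i-j|\le w$. Let $\mathcal B_n$ be the set of these partial matrices that have a PSD completion but no PD completion.

Call a vector \emph{short} if its support lies within $w+1$ consecutive indices. For short $v$, the number $v^TXv$ depends only on $[X]$. So a short null vector of $X\succeq0$ is a null vector of every PSD completion of $[X]$. Hence
\begin{equation}\label{eq:short}
r([X])=\rank(X)\quad\text{if $X\succeq0$ and $\nul(X)$ is spanned by short vectors.}
\end{equation}

Let $J\subseteq\{w+1,\dots,n\}$ be nonempty. A subspace $\NN$ has \emph{type} $J$ if $\NN\subseteq\R^{\{w+1,\dots,n\}}$ and $J$ is the set of last nonzero positions of its nonzero vectors. Then $\dim\NN=|J|$, and all vectors of $\NN$ are short because $n-w\le w+1$. We define two subsets of $\mathcal B_n$.
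\begin{itemize}
\item $C_J$ consists of all $[X]$ with $X\succeq0$ and $\nul(X)$ of type $J$.
\item $C'_J$ consists of all $[X]$ with $X\succeq0$ such that $\nul(X)$ has dimension $|J|+1$, is spanned by short vectors, and contains a subspace of type $J$.
\end{itemize}
By \eqref{eq:short}, we have $r=n-|J|$ on $C_J$ and $r=n-|J|-1$ on $C'_J$. The next lemma extends Example~\ref{ex:small}: moving one element of $J$ to the right takes the rank down and back up.

\begin{lemma}\label{lem:move}
Suppose $j\le n$, $j-1\in J$ and $j\notin J$. Let $J'$ be obtained from $J$ by replacing $j-1$ with $j$. Then $C_J\subseteq\cl(C'_{J'})$ and $C'_{J'}\subseteq\cl(C_{J'})$.
\end{lemma}

\begin{proof}
For the second inclusion, let $\NN\subseteq\nul(X)$ have type $J'$, and add to $X$ a small positive multiple of the projector onto $\NN^\perp$.

For the first, let $X\succeq0$ have null space $\NN$ of type $J$. Put $i:=j-w-1$, so that $1\le i\le w$. Let $H$ be the principal submatrix of $X$ on the indices $i,\dots,j$. Its null vectors, padded with zeros, belong to $\NN$. They vanish at $i$ because $i\le w$, and at $j$ because $j\notin J$. Thus $e_i,e_j\in\range(H)$.

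Let $\tau>0$ be the largest number with $H+\tau(e_ie_j^T+e_je_i^T)\succeq0$. This matrix has a nonzero null vector $g\in\range(H)$. From
\[
0=g^THg+2\tau g_ig_j,\qquad g^THg>0,
\]
we get $g_ig_j\ne0$. Scale $g$ so that $g_j=1$, and pad it with zeros.

Restrict $X$ to the band of half-width $w+1$, and add $\tau$ in the positions $(i,j)$ and $(j,i)$. Among the principal submatrices on $w+2$ consecutive indices, only $H$ changes. By Theorem~\ref{thm:gjsw} there is a PSD completion $X'$. It satisfies $[X']=[X]$, and it annihilates both $\NN$ and $g$.

Choose a basis of $\NN$ with distinct last nonzero positions, and let $v$ be the member ending at $j-1$. Let $\NN_\eps$ be the span obtained on replacing $v$ by $v+\eps e_j$, and put $\MM_\eps:=\NN_\eps+\R g$. Since $g_i\ne0$ and $i\le w$, we have $\dim\MM_\eps=|J|+1$ for all $\eps\ge0$. So the projector $\Pi_\eps$ onto $\MM_\eps^\perp$ is continuous at $\eps=0$.

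For $\eps>0$, the subspace $\NN_\eps$ has type $J'$. Moreover, $\MM_\eps$ is spanned by $\NN_\eps$ and the vector $v+\eps(e_j-g)$. This vector is supported on $i,\dots,j-1$, and hence is short. The PSD matrix
\[
X_\eps:=\Pi_\eps(X'+\eps I)\Pi_\eps
\]
has null space $\MM_\eps$, so $[X_\eps]\in C'_{J'}$. Finally, $X_\eps\to X'$ as $\eps\searrow0$, and therefore $[X_\eps]\to[X]$.
\end{proof}

\begin{theorem}
For $n\ge3$, the least number of cases for each of the three reduction tasks on $\mathcal B_n$ lies between $\lfloor(n-w)^2/4\rfloor+1$ and $t(n)+1$. For $n\ge17$, two rank decisions of order $n$ are necessary and sufficient.
\end{theorem}

\begin{proof}
Put $s:=n-w$ and $k:=\lfloor s/2\rfloor$. We can pass from $J=\{w+1,\dots,w+k\}$ to $\{n-k+1,\dots,n\}$ in $k(s-k)=\lfloor s^2/4\rfloor$ moves of the kind in Lemma~\ref{lem:move}. This gives a chain with one drop for each move, and Lemma~\ref{lem:chain} gives the lower bound. If $n\ge17$, then $s\ge9$ and $\lfloor s^2/4\rfloor>2s\ge n$. So more than $n+1$ cases are needed.

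Since $\A$ is fixed, $\dim\pi(\mathcal B_n)\le t(n)<(n+1)^2$. Proposition~\ref{prop:upper} gives both upper bounds.
\end{proof}

\section{Conclusion}

We have counted the discontinuous decisions in complete facial reduction. When $m/t(n)$ stays away from $0$ and $1$, the least number of cases is asymptotic to the dimension of the space of affine constraints, and the limit of the parametric path attains this number asymptotically. For large $n$, the worst case takes four rank decisions of order $n$, also at singularity degree one. The band completion problems of Section~\ref{sec:band} take two. These bounds concern the given data, so they do not conflict with backward stability results such as \cite{CSW}, which concern a nearby problem.

Two questions remain. First, the scheme of Proposition~\ref{prop:upper} uses distances to semialgebraic sets. We do not know whether a bounded number of rank decisions of order $n$ suffices when the stable steps are limited to polynomially many arithmetic operations and well-posed SDPs of polynomial size. Second, we do not know whether the constant $1/16$ is attained at singularity degree one.

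\end{document}
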